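# Loss of Hub Influence in Networked Minority Games with Long Memory or Weak Impact

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the networked Minority Game with $N$ agents, $s$ strategies per agent and $P=2^m$ histories. The networks are scale-free with degree exponent $2<\gamma<3$, and a positive fraction of the neighbors of each hub have degree one. The variance of the demand then starts at order $\sum_jk_j^2\gg N$. We prove that in two regimes learning removes this excess, because the hubs lose their followers.

Under the original rules, for up to order $\sqrt P$ rounds, the time-averaged absolute demand decays as a power of time, up to logarithms. It reaches order $\sqrt N$ if the memory is long enough.

In the weak-impact limit, where outside noise dominates the winning decision, we analyze the long-run state for both real and random histories. If $(\log N)^K\le P\le N/(\log N)^K$, a hub of degree $k\ge N^{1+\delta}/P$ keeps asymptotically $(\Gamma/P)\sqrt{2s\log(kP/N)}$ followers, for an explicit $\Gamma$ of order $N$. The variance is asymptotically $\Gamma^2/P$. If $P\ge\alpha N$ with $\alpha>s$, then on any network every agent has $O(\sqrt{\log N})$ followers on average.

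PACS Nos.: 02.50.Le, 05.65.+b, 89.75.Hc

## I. INTRODUCTION

The bar problem [1] and the Minority Game (MG) [2] describe adaptive agents who compete for a limited resource. Gourley *et al.* [3] placed the agents on a network and let each one use the best-scoring strategy held in her neighborhood. Lo, Chan, Hui and Johnson [4] analyzed this model through the pattern of strategy rankings. They treated an agent with $k$ neighbors as holding $s(k+1)$ independent strategies, and obtained her success rate as a function of $k$. Their comparisons with simulations concern classical random graphs and small $m$, but their formalism was also meant for other degree distributions.

Scale-free networks pose a basic difficulty for such a theory. If the rankings are independent of the network, a single strategy of a hub is copied by a fixed fraction of her low-degree neighbors. The variance of the demand is then at least of order $\sum_j k_j^2$, which is much larger than $N$ for $\gamma<3$. The same second moment removes the epidemic threshold on these networks [5]. One might therefore expect it to destroy the usual scaling of the MG with $P/N$.

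We show that it does not, in the regimes described below. A widely copied strategy tends to join the majority, so its score falls until most of its users leave. Here $\Gamma$ is an explicit quantity of order $N$, and the scale-free networks are those defined in Sec. II.

1. Under the original rules, for $T$ up to order $\sqrt P$, the mean absolute demand over $T$ rounds is $\sqrt N+N^{\theta}T^{1/2-\theta}$ up to logarithms, where $\theta=1/(\gamma-1)$ (Theorem 1).
2. At weak impact with $P\ge\alpha N$ and $\alpha>s$, the long-run variance on **any** network is $O(\sqrt{\log N}\sum_j(k_j+1))$. Thus the first moment of the degrees replaces the second. The bound also holds without outside noise in the game with linear payoffs and random histories (Theorem 2).
3. At weak impact with $(\log N)^K\le P\le N/(\log N)^K$, we find the exact leading behavior of the following of a large hub, of the variance, and of the success rate at fixed degree (Theorems 3 and 4). The following depends on the hub's degree only through the square root of a logarithm.

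Networks of influence in a related MG were simulated by Anghel *et al.* [6] and by Lee and Jeong [7]. The gradient networks of Toroczkai and Bassler [8] describe them when the scores are independent. Our results concern the feedback which that description omits. The hypergraph game of Zhu and Meng [9] has local payoffs and is a different model. For unconnected agents, the diffusion description and the quadratic minimum principle used below go back to Refs. [10, 11]. We also use leave-one-out comparisons [12], and a maximum principle familiar from load balancing [13].

The paper is organized as follows. Section II defines the game and the networks. Section III treats the original rules at long memory. Section IV derives the weak-impact limit. Sections V and VI count followers in the inefficient and efficient phases. Section VII applies the counts to the variance and the success rates. Section VIII discusses what remains open.

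## II. THE NETWORKED MINORITY GAME

### A. Rules

An odd number $N$ of agents occupy the nodes of a fixed graph. Agent $j$ has degree $k_j$, and we write $d_j=k_j+1$. Each agent owns $s\ge2$ strategies. The $sN$ strategies $a_l\in\{\pm1\}^P$ are independent and uniform. The *pool* of an agent consists of her own strategies and those of her neighbors.

The score of strategy $l$ is $U_l=a_l\cdot x$, where $x\in\mathbb Z^P$ starts at $0$. In each round every agent uses a highest-scoring strategy in her pool, breaking ties uniformly and independently. Let $f_l$ be the number of agents using $l$. Let $I_j$ be the sum of $f_l$ over the strategies owned by $j$; this is the number of *followers* of $j$.

At history $\mu$ the demand and the winning action are
$$A=\sum_l f_l\,a_{l\mu},\qquad \eta=-\operatorname{sgn}(A+\nu\zeta),$$
where $\zeta$ is a fresh standard normal variable. Then $x_\mu$ increases by $\eta$.

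A *real* history consists of the last $m$ winning actions, and the first history is uniform. A *random* history is drawn afresh in every round [14].

The original rules [3, 4] have $\nu=0$ and real histories. A positive $\nu$ represents outside players or a fluctuating resource level. The *weak-impact limit* takes first the time horizon and then $\nu$ to infinity, with $N$ and the strategies fixed. We write $\langle\cdot\rangle$ for any limit point of the expected time averages in this limit.

### B. Networks

Fix $2<\gamma<3$ and put $\theta=1/(\gamma-1)\in(\frac12,1)$. Call an agent a *hub* if $k_j\ge\log^2N$, and *small* otherwise. A *leaf* is an agent of degree one.

In this paper a sequence of networks is called *scale-free* if, with the agents in decreasing order of degree, there are constants $c,C>0$ such that:

- **(S1)** $c(N/j)^\theta\le d_j\le C(N/j)^\theta$ for all $j$;
- **(S2)** every hub $j$ has at least $ck_j$ leaves among her neighbors.

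These conditions are modeled on random graphs with power-law expected degrees [15]. Nothing else is assumed about the links. By (S1),
$$\sum_{j\le J}d_j\le CN^\theta J^{1-\theta},\qquad \sum_{j\ge J}d_j^2\le CN^{2\theta}J^{1-2\theta}.\tag{1}$$

Throughout, $|\cdot|$ is the Euclidean norm and $N$ is large. The constants $c,C$ may depend on $s$, on the network constants and on the fixed parameters in a statement. "With high probability" refers to the draw of the strategies.

## III. RANKING THE STRATEGIES AT LONG MEMORY

Put
$$\bar A_T=\frac1T\sum_{t<T}|A(t)|,\qquad V(T)=\sqrt N+N^\theta(1+T)^{1/2-\theta}.$$

**Theorem 1.** *Let $\nu=0$ and let the network be scale-free.*

*(a) Take real histories and $T^2\le cP$, with $c$ small. The event $\mathcal E$ that no history repeats in the first $T$ rounds has probability at least $1-T^2/P$, and*
$$c\sqrt N\le \mathbb E[\bar A_T\mathbf 1_{\mathcal E}]\le C\,V(T/\log N).$$
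*If also $T\le N^{1-\delta}$ for a fixed $\delta>0$, the lower bound improves to $c\,V(T)$.*

*(b) Take random histories and $P\ge N^2$. With high probability the strategies are such that $c\sqrt N\le\mathbb E\bar A_T\le C\sqrt N$ for every $T\ge N\log N$.*

*Proof.* Until a history repeats, the game agrees with a *fresh game* in which all entries $a_{l\mu}$ are redrawn each round. By symmetry the winning actions of the fresh game are independent fair signs. Two of its histories therefore coincide with probability $1/P$, which gives the bound on $\mathcal E$. We now work with the fresh game.

*Upper bound.* Given $f$, put $\beta_l=\mathbb E[a_{l\mu}\operatorname{sgn}A]$. The expected increment of $U_l$ is $-\beta_l$. Since $A$ is odd,
$$\beta_l=\mathbb P\Big(\Big|\sum_{l'\ne l}f_{l'}a_{l'\mu}\Big|<f_l\Big)\ge0.$$
Bessel's inequality gives $|\beta|\le1$. Khintchine's inequality gives
$$q:=\mathbb E[\,|A|\mid f\,]=\sum_lf_l\beta_l\in[c|f|,|f|].$$

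At least $N^2/|f|^2$ of the $f_l$ are nonzero. A sum of $R$ nonzero numbers with independent fair signs takes any given value with probability $O(R^{-1/2})$ [16]. Hence
$$\beta_l\le Cf_l\,q/N.\tag{2}$$

We control the lowest score with the exponential potential
$$\Phi=\lambda\log\sum_l e^{-U_l/\lambda}\ \ge\ \max_l(-U_l).$$
Let $p_l\propto e^{-U_l/\lambda}$ be the associated probability vector. The strategy an agent uses scores at least as much as her own first strategy, so its $p$-weight is no larger. Summing over the agents gives
$$\sum_lp_lf_l\le1.\tag{3}$$

By Hoeffding's lemma, (2) and (3), the expected increment of $\Phi$ is at most
$$\sum_lp_l\beta_l+\frac1{2\lambda}\le \frac{Cq}N+\frac1{2\lambda}.$$
Let $\bar q$ and $\bar\beta_l$ be expected averages over $t<T$. We have $T\bar\beta_l=-\mathbb EU_l(T)\le\mathbb E\Phi(T)$ and $\Phi(0)=\lambda\log(sN)$. Optimizing $\lambda$ gives, for every $l$,
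$$\bar\beta_l\le C\bar q/N+C\sqrt{\log N/T}.\tag{4}$$

A strategy owned by $j$ has $f_l\le d_j$. Use $\beta_l\ge0$ for the first $J$ agents and Cauchy–Schwarz for the others. By (1),
$$\bar q\le CN^\theta J^{1-\theta}\Big(\frac{\bar q}N+\sqrt{\frac{\log N}T}\Big)+CN^\theta J^{1/2-\theta}.\tag{5}$$
For $T\ge\log N$, take $J=\lfloor\min(T/\log N,\varepsilon N)\rfloor$ with $\varepsilon$ a small constant. The term in $\bar q$ on the right can then be absorbed, and $\bar q\le CV(T/\log N)$. For smaller $T$, use $|f|\le CN^\theta$.

*Lower bound.* We always have $|f|^2\ge N$. Suppose $T\le N^{1-\delta}$, and put $J=\lceil C_1T\rceil$ with $C_1$ large. The agents $J<j\le2J$ are hubs.

Fix $t<T$, and compute the scores at time $t$ from a prescribed sequence of winning actions. These scores are independent and symmetric. With probability at least $1/2$, the first strategy of hub $j$ has a nonnegative score. In that case each of her leaves follows her with probability at least $2^{-s}/(s+1)$.

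Thus, with probability at least $c$, at least $cd_j$ leaves follow $j$. These events are independent for different $j$. It follows that $|f|^2\ge cJ(N/J)^{2\theta}$ except with probability $e^{-cJ}$. A union bound over the $2^t$ prescribed sequences shows that the actual vector satisfies $|f(t)|\ge cV(T)$ with probability at least $1/2$.

Given $f$, the Paley–Zygmund inequality gives $|A|\ge|f|/2$ with probability at least $c$. Both lower bounds therefore survive restriction to $\mathcal E$ when $T^2/P$ is small. This proves (a).

*Random histories.* There are at most $2^{(s+1)N}$ possible vectors $f$. By Hoeffding's inequality and a union bound, with high probability
$$\Big|\frac1P\sum_\mu a_{l\mu}\operatorname{sgn}\Big(\sum_{l'}f_{l'}a_{l'\mu}\Big)-\beta_l\Big|\le C\sqrt{N/P}\le C/\sqrt N$$
for all $f$ and $l$. In the same way, for every $f$ a fixed positive fraction of the histories give $|A|\ge|f|/2$.

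The second fact gives the lower bound. The first adds $C/\sqrt N$ to (4), and changes the conditional mean of $|A|$ by at most $C\sqrt N$. The upper bound follows as before. ∎

Under the original rules the absolute demand thus starts at order $N^\theta$. If $m\ge(2+\delta)\log_2N$, its average over the first $N\log N$ rounds is of order $\sqrt N$, in the sense of part (a).

## IV. STATIONARY RANKINGS AT WEAK IMPACT

Define the convex, positively homogeneous function
$$F(x)=\sum_i\ \max_{l\in\text{pool of }i}a_l\cdot x.$$
Suppose the strategies are distinct, and call the hyperplanes $a_l\cdot x=a_{l'}\cdot x$ *walls*. Off the walls, $f$ is a function of $x$ and $\nabla F=\sum_lf_la_l$.

Let $Q$ be the set of vectors $\sum_ip^i$, where $p^i$ is a probability vector on the pool of $i$.

**Lemma 1.** *In the weak-impact limit, with real or random histories,*
$$\langle A^2\rangle=\frac1P\Big\langle\Big|\sum_lf_la_l\Big|^2\Big\rangle.\tag{6}$$

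*(a) If $F(x)>0$ for all $x\neq0$, the long-run law of $f$ is that of $f(x)$ under $\pi(dx)\propto e^{-F(x)}dx$. The history is asymptotically uniform and independent of $f$.*

*(b) If the strategies are linearly independent, then $\langle f\rangle$ is the minimizer $f^*$ of $|\sum_lf_la_l|^2$ on $Q$.*

*Proof.* Constants in this proof may depend on $N$, $P$ and the strategies. Put $h=2\sqrt{2/\pi}/\nu$, $X=hx$ and $\tau=h^2t/(2P)$. Given $A$, the mean of $\eta$ is $-hA/2+O(h^3)$.

Let $\varphi$ have bounded derivatives of orders one to three. The conditional mean increment of $\varphi(X)$ is
$$\tfrac12h^2\big(\partial_\mu^2\varphi-A\,\partial_\mu\varphi\big)+O(h^3).\tag{7}$$
Given the past at time $t-m$, the law of $\mu(t)$ is within $O(h)$ of uniform. Also $|X(t)-X(t-m)|\le mh$.

First take $\varphi=\sqrt{\epsilon^2+(\xi\cdot X)^2}$, where $\xi$ is a unit normal to a wall. We have $\mathbb E\varphi(X(T))=O(1+h^2T+h\sqrt T)$. So (7) bounds the long-run average of $\Delta\varphi$ by a constant independent of $\epsilon$, as $h\to0$. The fraction of time spent within distance $\epsilon$ of a wall is therefore $O(\epsilon)$.

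Consequently $f(t)=f(t-m)$ except for a vanishing fraction of the time. This proves (6) and the asymptotic independence of the history. It also turns (7) into
$$\frac{\mathbb E\varphi(X(T))-\varphi(0)}{\tau(T)}=\frac1T\sum_{t<T}\mathbb E\Big[\Delta\varphi-\sum_lf_la_l\cdot\nabla\varphi\Big]+o(1).\tag{8}$$

For (a), take $\varphi=\sqrt{R^2+|X|^2}$. Since $\sum_lf_la_l\cdot X=F(X)\ge c|X|$, the fraction of time with $|X|\ge R$ is $O(1/R)+o(1)$. Hence the occupation measures are tight.

Any limit gives no mass to the walls. By (8), it integrates $\Delta\varphi-\nabla F\cdot\nabla\varphi$ to zero for every smooth compactly supported $\varphi$. With a bounded measurable drift, this stationary Fokker–Planck equation has at most one probability solution [17, Chap. 4]. Integration by parts shows that $\pi$ is a solution.

For (b), put $y=-\sum_lf_l^*a_l$. The agents maximize their scores and $f^*$ is a minimizer, so
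$$\Big(\sum_lf_la_l+y\Big)\cdot X\ge0,\qquad \Big(\sum_lf_la_l+y\Big)\cdot y\le0.\tag{9}$$
Apply (8) to $\varphi=\sqrt{R^2+|X-\tau y|^2}$, including the derivative in $\tau$. By (9), its growth rate is at most $P/R+o(1)$. Since $R$ is arbitrary, $\mathbb EX/\tau\to y$.

Applying (8) to linear functions gives $\mathbb EX/\tau\to-\sum_l\langle f_l\rangle a_l$. Linear independence gives $\langle f\rangle=f^*$. ∎

Equation (6) and part (b) also hold for the *linear game* [11], which has random histories, no outside noise and the update $x_\mu\mapsto x_\mu-A$. There $\langle\cdot\rangle$ refers to $T\to\infty$ alone. Equation (6) is immediate, and (9) gives $\mathbb E|x(T)-Ty/P|^2=O(T)$, which proves (b).

## V. NUMBER OF FOLLOWERS IN THE INEFFICIENT PHASE

This section makes no assumption on the network.

**Theorem 2.** *Fix $\alpha>s$, let $P\ge\alpha N$, and put $\Lambda=1+\sqrt{N\log N/P}$. Consider the weak-impact limit with real or random histories, or the linear game. For any network, with high probability,*
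$$\max_j\langle I_j\rangle\le C\Lambda,\qquad cN\le\langle A^2\rangle\le C\Lambda\sum_j(k_j+1).$$
*The constants depend only on $s$ and $\alpha$.*

*Proof.* With high probability, all eigenvalues of the Gram matrix of the strategies lie in $[cP,CP]$ [18]. Work on this event, so that $\langle f\rangle=f^*$. Put
$$u_l=\frac1P\,a_l\cdot\sum_{l'}f^*_{l'}a_{l'}.$$
We first show that
$$cf_l^*-C\Lambda\le u_l\le f_l^*+C\Lambda\quad\text{for every }l.\tag{10}$$

Fix $l$, owned by $j$. For $0\le t\le d_j$ let
$$\mathcal K_t=\Big\{\sum_{l'\ne l}f_{l'}a_{l'}:\ f\in Q,\ f_l=t\Big\},$$
and let $B_t$ be the point of least norm in this convex set. It does not depend on $a_l$. Assign total weight $t$ to $l$, and put each agent's remaining weight on a strategy of her own. This shows that $|B_t|^2\le CPN$.

Reassigning weight shows that $\mathcal K_t$ and $\mathcal K_{t'}$ are at Hausdorff distance at most $H=2\sqrt P\,|t-t'|$. Every $B\in\mathcal K_t$ satisfies $|B-B_t|^2\le|B|^2-|B_t|^2$. Therefore
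$$|B_t-B_{t'}|\le H+2\sqrt{H|B_t|+H^2}.$$
So $g_l(t)=a_l\cdot B_t/P$ changes by $o(1)$ when $t$ changes by $1/N$. Apply Hoeffding's inequality, conditionally on the other strategies, on a grid of this spacing. With high probability $|g_l(t)|\le C\Lambda$ for all $l$ and $t$.

Now take $t=f_l^*$. The vector $B=\sum_{l'\ne l}f^*_{l'}a_{l'}$ is the projection of $-ta_l$ onto $\mathcal K_t$, while $B_t$ is the projection of $0$. Hence
$$|B-B_t|^2\le-t\,a_l\cdot(B-B_t).$$
Let $\Pi$ be the orthogonal projection onto the span of the other strategies. The last inequality implies
$$-t|\Pi a_l|^2\le a_l\cdot(B-B_t)\le0.$$
The eigenvalue bound gives $P-|\Pi a_l|^2\ge cP$. Since $u_l=t+a_l\cdot B/P$, we obtain (10).

Next let $\mathcal L$ be the set of strategies at which $u_l$ is maximal. At the minimizer, each agent puts weight only on strategies that minimize $u_l$ in her pool. An agent who puts weight on $\mathcal L$ therefore has her entire pool in $\mathcal L$, including her own $s$ strategies. It follows that
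$$\sum_{l\in\mathcal L}f_l^*\le|\mathcal L|/s.$$

Some $l\in\mathcal L$ thus has $f_l^*\le1/s$. The right inequality in (10) gives $\max_lu_l\le C\Lambda$. The left inequality then gives $f_l^*\le C\Lambda$ for all $l$.

Finally, (6) and the eigenvalue bounds make $\langle A^2\rangle$ comparable to $\langle|f|^2\rangle$. We have $|f|^2\ge N$, and $f_l^2\le d_jf_l$ when $j$ owns $l$. This gives both bounds on the variance. ∎

## VI. NUMBER OF FOLLOWERS IN THE EFFICIENT PHASE

Let $e(S)$ be the expected maximum of $S$ independent standard normal variables. Put
$$\Gamma=\sum_ie(sd_i),\qquad r=P/\Gamma,\qquad L=\sqrt{2\log N}.$$
On a scale-free network, $cN\le\Gamma\le CN$.

**Theor 3.** *Let the network be scale-free. There is a constant $K=K(\gamma)$ such that the following holds in the weak-impact limit, with real or random histories, whenever*
$$(\log N)^K\le P\le N/(\log N)^K.$$

*(a) With high probability, $\max_j\langle I_j\rangle\le C(N/P)\sqrt{\log N}$.*

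*(b) Fix $\delta>0$. For any sequence of agents $j=j(N)$ with $k_j\ge N^{1+\delta}/P$,*
$$\langle I_j\rangle=(1+o(1))\,\frac\Gamma P\sqrt{2s\log\frac{k_jP}N}\qquad\text{in probability}.\tag{11}$$

The proof computes the free-energy cost of keeping a hub's scores below those of her leaves. It needs a description of $\pi$ that remains valid when a few strategies are removed.

### A. Shape of the stationary law

Write $x=x'+x''$, where $x''$ retains the $\lfloor\sqrt P\rfloor$ largest coordinates in absolute value. Then $\|x'\|_\infty\le P^{-1/4}|x|$. Let $\omega$ be the centered Gaussian law with covariance $r^2/P$ times the identity.

Call a sequence of laws *round* if, apart from mass $O(e^{-\sqrt P})$, it is carried by points with
$$|x|=(1+o(1))r,\qquad |x''|=o(r),\tag{12}$$
and has density at most $e^{o(P)}$ there with respect to $\omega$.

We need three modifications of $F$.

- For a hub $j$ and $|b|\le2$, the function $F_b$ adds $bLr$ to the scores of her strategies.
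- The function $F_{-\infty}$ deletes her strategies.
- For a small agent $i$, the function $F^i_b$ also replaces the strategies of $i$ by zero vectors.

Let $\pi_b$ and $\pi_b^i$ be the corresponding Gibbs laws on the ball $|x|\le2r$. Let $Z_b$ be the normalizing integral of $\pi_b$.

**Lemma 2.** *With high probability $F(x)\ge cN|x|$ for all $x$, and $\pi$ and all these modified laws are round, uniformly.*

*Proof.* Put $D=(\log N)^{K_1}$. Call an agent *wild* if her closed neighborhood contains an agent of degree above $D$, and *tame* otherwise. By (1) there are at most $CND^{1-1/\theta}$ wild agents. For $K_1$ large, (1) then gives
$$\sum_{i\text{ wild}}d_i\le N/\log N.\tag{13}$$
Take $K$ large compared with $K_1$. Let $G$ be the tame part of $F$, and let $\bar G$ be its expectation over the strategies.

We use Talagrand's inequality [19]: a convex $1$-Lipschitz function of independent signs differs from its median by $t$ with probability at most $4e^{-ct^2}$. For a unit vector $x$, the value $G(x)$ is convex in the signs, with Lipschitz constant $O(\sqrt{DN})$. An $N^{-2}$-net of the sphere gives, with high probability,
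$$\sup_{|x|=1}|G(x)-\bar G(x)|\le C\sqrt{DNP\log N}=o(N).$$

By the Wasserstein form of the Berry–Esseen theorem, $a_l\cdot x'$ can be coupled to a normal variable of the same variance with mean error $O(\|x'\|_\infty)$. After this replacement, dropping $x''$ lowers the expected maximum, by Jensen's inequality. Replacing the signs on $x''$ by normal variables of variance $\pi/2$ raises it, again by Jensen's inequality. Thus
$$\Gamma|x'|-o(N)|x|\ \le\ G(x)\ \le\ \Gamma\sqrt{|x|^2+|x''|^2}+o(N)|x|.\tag{14}$$

If $|x''|\ge\epsilon|x|$, the lower bound gains $c(\epsilon)N|x|$. Indeed, a positive fraction of the agents are tame and have bounded degree. For each of their strategies, $a_l\cdot x''$ is symmetric and exceeds $\epsilon|x|/2$ in absolute value with probability at least $c$. Adding such a variable to one of boundedly many independent normal scores of variance $|x'|^2$ raises their expected maximum by at least $c(\epsilon)|x|$.

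The wild part of $F$ is at least the sum of the scores of the wild agents' first strategies. This is at least $-o(N)|x|$ with high probability. Hence $F\ge cN|x|$. By (13) and Markov's inequality, the wild part has absolute $\omega$-mean $o(P)$ with high probability.

Let $\mathcal H$ be the differential entropy of $\omega$. By (14) and Jensen's inequality,
$$\int_{|x|\le2r}e^{-F}dx\ge e^{\mathcal H-P-o(P)}.\tag{15}$$

For upper bounds on integrals, fix the support of $x''$; there are $e^{o(P)}$ choices. A slowly vanishing fraction of $F$, bounded below by a multiple of $N|x''|$, suffices to integrate $x''$ at cost $e^{o(P)}$. In polar coordinates,
$$\int e^{-\Gamma|x'|}dx'=e^{\mathcal H-P+o(P)},$$
and the part with $\big||x'|/r-1\big|>\epsilon$ is smaller by a factor $e^{-c(\epsilon)P}$. On $|x''|\ge\epsilon|x|$ the coefficient $\Gamma$ improves to $(1+c(\epsilon))\Gamma$, which gains such a factor as well.

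Letting $\epsilon\to0$ slowly proves (12). On that set $F\ge P-o(P)$, and $\omega$ has density $e^{-\mathcal H+o(P)}$. So (15) gives the density bound.

On the ball, each modification changes the lower bounds used above by $O((D+\log^2N)\sqrt P\,r)=o(P)$. It raises $F$ by at most this amount plus $2d_jLr=o(P)$. The same proof therefore applies. ∎

### B. The score of an additional strategy

The following two lemmas allow us to insert the strategies of one agent into a system that is independent of them.

**Lemma 3.** *Let $\rho$ be a round law, or a round law conditioned on a set of probability at least $1/3$. Let $a^1,\dots,a^s$ be independent uniform strategies. For fixed $z>0$ put*
$$\mathcal D_z=\{x:\ \max_qa^q\cdot x<-zLr\}.$$
*Then $\mathbb E\rho(\mathcal D_z)\le N^{-sz^2+o(1)}$. For each fixed $\epsilon>0$, we have $\rho(\mathcal D_z)\ge N^{-(1+\epsilon)sz^2}$ except with probability $O(N^{-c(\epsilon)z^2})$.*

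*Proof.* Discard the exceptional mass of $\rho$. The first statement is then Hoeffding's inequality.

For the second, we combine a second moment with concentration, as in Ref. [20]. Take one strategy $a$ and a fixed $u>0$, and put
$$M_u=\int e^{uL\,a\cdot x/r}\,d\rho.$$
By (12) and $LP^{-1/4}\to0$,
$$\mathbb EM_u=\int\prod_\mu\cosh(uLx_\mu/r)\,d\rho=N^{u^2+o(1)}.$$
Under $\omega\otimes\omega$, the event $|x\cdot\tilde x|>\epsilon' r^2$ has probability at most $e^{-c(\epsilon')P}$. The density bound transfers this to $\rho\otimes\rho$. Hence
$$\mathbb EM_u^2\le\iint e^{u^2L^2|x+\tilde x|^2/(2r^2)}\,d\rho\,d\rho=N^{2u^2+o(1)}.$$

By the Paley–Zygmund inequality, $M_u\ge N^{u^2-o(1)}$ with probability $N^{-o(1)}$. The function $\log M_u$ is convex in $a$ and $2uL$-Lipschitz. Talagrand's and Markov's inequalities therefore place its median at $(u^2+o(1))\log N$. Talagrand's inequality then gives
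$$\mathbb P\big(|\log M_u-u^2\log N|>\epsilon'u^2\log N\big)\le4N^{-c\epsilon'^2u^2}.$$

Apply this at $u$ and $u(1\pm v)$, with $v$ small and $\epsilon'=v^2/10$. By Chernoff's bound, the law tilted at $u$ gives mass $1-o(1)$ to
$$u(1-v)<\frac{a\cdot x}{Lr}<u(1+v).$$
Undoing the tilt, this set has $\rho$-mass at least $N^{-u^2(1+3v)}$. Take $u(1-v)=z$ and reverse the sign of $a$. This proves the claim for one strategy.

Conditioning on a set of mass $N^{-O(1)}$ preserves (12) and the density bound. We may therefore insert the $s$ strategies one at a time. ∎

**Lemma 4.** *Fix a hub $j$, a small agent $i$, and $b\in[-2,2]\cup\{-\infty\}$. Let $Y$ be the sum of $|U_l|$ over the strategies of $i$. Except with probability $e^{-\log^2N}$, every set $\mathcal A$ satisfies*
$$\pi_b(\mathcal A)=(1+o(1))\,\pi_b^i(\mathcal A)+O(e^{-\log^2N}),$$
*and both laws give mass $O(e^{-\log^2N})$ to $\{Y>r\log^2N\}$.*

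*Proof.* The law $\pi_b^i$ is independent of the strategies of $i$, and it is supported on $|x|\le2r$. Thus $\mathbb E\int e^{cY^2/r^2}d\pi_b^i\le2$. With the stated probability, the integral is at most $2e^{\log^2N}$.

We have $|F_b-F_b^i|\le d_iY$ and $d_ir\log^2N=o(1)$. On $\{Y\le r\log^2N\}$ the two unnormalized densities agree up to a factor $1+o(1)$. On the complement, the integral of $e^{d_iY}$ against $\pi_b^i$ is at most $e^{-\log^3N}$. ∎

### C. Counting the followers

*Proof of Theorem 3.* We work on the events of Lemmas 2 and 4. Lemma 3 is always applied conditionally on the other strategies, which determine the law in question and whether it is round.

Fix a hub $j$, and put
$$\Psi(b)=-\log(Z_b/Z_{-\infty})\ge0.$$
The function $F_b(x)$ is jointly convex in $(x,b)$. Marginals of log-concave functions are log-concave [21], so $\Psi$ is convex. Moreover
$$\Psi'(b)=Lr\int I_j\,d\pi_b,\tag{16}$$
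where followers are counted with the shifted scores. By Lemmas 1 and 2, $\langle I_j\rangle=\int I_j\,d\pi_0+o(1)$.

*Upper bound on $\Psi$.* For $i$ in the closed neighborhood of $j$, let $W_i$ be the best score in her pool after deleting the strategies of $j$. That pool contains the strategies of a small agent: either $i$ herself or, by (S2), one of her leaves. Lemmas 3 and 4 give
$$\mathbb E\,\pi_{-\infty}(W_i<-zLr)\le N^{-sz^2+o(1)}.\tag{17}$$

Define
$$\mathcal G_z=\Big\{x:\ \sum_i(-zLr-W_i)_+\le1\Big\}.$$
This set does not depend on the strategies of $j$. Form $\mathcal D_{z+b}$ from those strategies. On $\mathcal G_z\cap\mathcal D_{z+b}$ we have $F_b-F_{-\infty}\le1$. If $\pi_{-\infty}(\mathcal G_z)\ge1/2$ and $z+b>0$, Lemma 3 therefore gives
$$\Psi(b)\le(1+\epsilon)s(z+b)^2\log N+2,\tag{18}$$
except with probability $O(N^{-c(\epsilon)(z+b)^2})$.

First let $z$ be a large constant. The failure probabilities in (17) and (18) are then small enough for a union bound over all hubs. So $\Psi(2)\le C\log N$ for all of them. Convexity and (16) give
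$$\int I_j\,d\pi_b\le CL/r\qquad(|b|\le1).\tag{19}$$
Small agents have $I_j\le d_j\le1/r$. This proves (a).

For (b), define $z_*$ by $N^{sz_*^2}=k_jr$. Passing to a subsequence, we may replace $z_*$ by its limit, which lies in $(0,1)$. Fix $z>z_*$. By Lemma 4, all $W_i$ are at least $-r\log^2N$ outside a set of negligible mass. Then (17) and Markov's inequality give
$$\mathbb E\,\pi_{-\infty}(\mathcal G_z^c)\le d_jr\log^2N\cdot N^{-sz^2+o(1)}+o(1)=o(1).$$
Hence (18) holds with high probability for each fixed $z>z_*$ and $|b|<z_*$.

*Lower bound on $\Psi$.* Fix $|b|<z<z_*$. Let $\mathcal A$ be the complement of $\mathcal D_{z+b}$. On $\mathcal A$, the best shifted score of $j$ is at least $-zLr$. We claim that $\pi_b(\mathcal A)\le1/2$ with high probability.

Otherwise, Lemma 4 gives $\pi_b^i(\mathcal A)\ge1/3$ for every leaf $i$ of $j$. Both $\mathcal A$ and $\pi^i_b$ are independent of the strategies of $i$. Apply Lemma 3 to $\pi_b^i$ conditioned on $\mathcal A$, and then apply Lemma 4. Except with probability $o(1)$,
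$$\pi_b(i\text{ follows }j)\ge cN^{-(1+\epsilon)sz^2}.$$
By Markov's inequality, this holds for at least half of the leaves, except with probability $o(1)$. Then (S2) gives
$$\int I_j\,d\pi_b\ge ck_jN^{-(1+\epsilon)sz^2}\ge N^c/r$$
for small $\epsilon$. This contradicts (19) and proves the claim.

Since $F_b\ge F_{-\infty}$, the claim implies
$$Z_b/Z_{-\infty}\le2\,\pi_{-\infty}(\mathcal D_{z+b}).$$
By Lemma 3 and Markov's inequality, $\Psi(b)\ge(s(z+b)^2-\epsilon)\log N$ with high probability.

The two bounds show that
$$\Psi(b)/\log N\to s(z_*+b)^2\qquad(|b|<z_*)$$
in probability. Convexity gives $\Psi'(0)/\log N\to2sz_*$. By (16), $\langle I_j\rangle=(1+o(1))sz_*L/r$, which is (11). ∎

## VII. APPLICATION: VARIANCE AND MEAN SUCCESS RATE OF AGENTS WITH DEGREE $k$

Let $w(k)$ be the fraction of agents of degree $k$ who choose the winning action in a round.

**Theorem 4.** *Under the assumptions of Theorem 3,*
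$$\langle A^2\rangle=(1+o(1))\,\Gamma^2/P\qquad\text{in probability}.\tag{20}$$
*If $k$ is fixed and at least $cN$ agents have degree $k$, then also*
$$\big\langle\nu\,(\tfrac12-w(k))\big\rangle=(1+o(1))\,\frac{\Gamma}{\sqrt{2\pi}\,P}\;e\big(s(k+1)\big)\qquad\text{in probability}.\tag{21}$$

*Proof.* Let $x$ satisfy (12), let $y$ be a unit vector, and let $0<t<r/2$. We have $|(x+ty)''|\le|x''|+t$. Convexity and (14) give
$$\nabla G(x)\cdot y\le\frac{G(x+ty)-G(x)}t\le\Gamma\,\frac{x\cdot y}{|x|}+\frac{CNt}r+\frac{o(N)r}t.$$
Let $t/r\to0$ slowly. Then
$$\nabla G(x)=\Gamma\,x/|x|+o(N)\tag{22}$$
in Euclidean norm.

It remains to bound the contribution of the wild agents. Let $\tilde f$ count their choices. By (13), $\|\tilde f\|_1\le N/\log N$. Each $\tilde f_l$ is at most the number of wild pools containing $l$. Theorem 3(a) and (13) therefore give
$$\int|\tilde f|^2d\pi\le\frac{CL}r\sum_{i\text{ wild}}sd_i=o(N^2/P).$$

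With high probability, every matrix formed from $\lfloor P/\log N\rfloor$ strategies has operator norm at most $C\sqrt P$. This follows from a net argument and a union bound over the sets of strategies. Sort the coordinates of $\tilde f$ and split them into blocks of this size. This gives
$$\Big|\sum_l\tilde f_la_l\Big|\le C\sqrt P\,|\tilde f|+C\sqrt{\log N}\,\|\tilde f\|_1.$$
The wild contribution is thus $o(N)$ in $L^2(\pi)$. Hence (22) holds for $\nabla F$ in $L^2(\pi)$, and (6) gives (20).

An agent who plays the action $\sigma$ wins with conditional probability
$$\tfrac12-\frac{\sigma A}{\sqrt{2\pi}\,\nu}+O(\nu^{-3}).$$
Let $F^{(k)}$ be the part of $F$ due to the $N_k$ agents of degree $k$. By Lemma 1, the left side of (21) equals
$$\frac1{\sqrt{2\pi}\,PN_k}\int\nabla F^{(k)}\cdot\nabla F\,d\pi.$$
The preceding argument, applied to this class of agents, gives $\nabla F^{(k)}=N_k\,e(s(k+1))\,x/|x|+o(N)$ in $L^2(\pi)$. This proves (21). ∎

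Equation (21) shows that the rule of $s(k+1)$ independent strategies [4] gives the right dependence on $k$ for agents of fixed degree, even in the presence of hubs. Independence fails for the hubs' own strategies. It would give a hub at least $ck_j$ followers on average, whereas the true number is (11).

## VIII. DISCUSSION

The size of the effect can be read from the exponents. Take a scale-free network and $P=N^{\beta+o(1)}$, with $\beta>0$ and $\beta\ne1$. In the first round the variance has order $N^{2\theta}$. At weak impact, Theorems 2 and 4 give the long-run value
$$\langle A^2\rangle=N^{\max(2-\beta,\,1)+o(1)}.$$
This exponent does not depend on $\gamma$. It is smaller than $2\theta$ whenever $\beta>2-2\theta$.

The order of limits matters. If the impact is removed first, the scores are independent of the network, and each leaf follows her hub with probability $1/2$ at all times. If the long-time limit comes first, the hub's following is given by (11), although the impact then tends to zero.

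Three restrictions remain. For the noiseless game with real histories, Theorem 1 covers only the time before a history repeats, and we have not determined its long-run state. At weak impact, our theorems leave out the window $N/(\log N)^K<P\le(s+o(1))N$, and also $P<(\log N)^K$. Each of these ranges contains $O(\log\log N)$ values of $m$. Finally, the constant $2s$ in (11) uses the leaves supplied by (S2), and networks of larger minimum degree are covered only by Theorem 2.
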